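# On nearly unconditional Schauder bases in $\mathcal L_\infty$ spaces and the disc algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every semi-normalized nearly unconditional Schauder basis of a real $\mathcal L_\infty$ space is equivalent to the unit vector basis of $c_0$, and that the disc algebra, as a real space, has no such basis. Earlier results of this kind restricted the growth of the threshold function. For $\mathcal L_\infty$ spaces the theorem comes from a lower bound for the thresholding operators of an arbitrary semi-normalized Schauder basis. Near unconditionality cannot be weakened to unconditionality for constant coefficients: every space which has a Schauder basis and contains $c_0$ has a conditional semi-normalized Schauder basis with the latter property.

## 1. Introduction

Let $(e_n)$ be a semi-normalized Schauder basis of a real Banach space $X$, with coefficient functionals $(e_n^*)$. Thresholding at level $a>0$ is the map

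$$\mathcal G_a(x)=\sum_{|e_n^*(x)|\ge a}e_n^*(x)e_n .$$

Let $Q=\{x:\sup_n|e_n^*(x)|\le1\}$. For $0<a\le 1$, let $\theta(a)\in[1,\infty]$ be the best constant in the inequality $\|\mathcal G_a(x)\|\le\theta(a)\|x\|$ on $Q$. The basis is *quasi-greedy* in the sense of Konyagin and Temlyakov [11] exactly when $\theta$ is bounded. Dilworth, Kalton and Kutzarova [8] called it *thresholding-bounded* when $\theta$ is finite, and proved that this is the same as being *nearly unconditional* in the sense of Elton [9].

A thresholding-bounded basis is *unconditional for constant coefficients*: up to a uniform factor, $\|\sum_{n\in A}\pm e_n\|$ does not depend on the signs. Thus

$$\text{quasi-greedy}\ \Rightarrow\ \text{thresholding-bounded}\ \Rightarrow\ \text{unconditional for constant coefficients}.\tag{1.1}$$

It was shown in [8, Theorem 8.5] that if $X^*$ satisfies Grothendieck's theorem and

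$$\theta(a)\le Ca^{-\varepsilon}\quad\text{for some }\varepsilon<1/2,\tag{1.2}$$

then $(e_n)$ is equivalent to the unit vector basis of $c_0$. Hence neither $C[0,1]$ nor the disc algebra has a quasi-greedy basis. Albiac, Ansorena, Berasategui, Berná and Lassalle [3, Theorem 4.4] replaced $\theta$ in (1.2) by a smaller function, and so covered all truncation quasi-greedy bases. These form a proper subclass of the nearly unconditional bases [2]. For a general thresholding-bounded basis, [8, Proposition 4.1] gives a power bound on $\theta$, but with an uncontrolled exponent.

We determine how far along (1.1) the nonexistence results for $C[0,1]$ and the disc algebra extend. They hold for the second class, with no growth condition, and for $C[0,1]$ they fail for the third. Our proof uses the boundedness of the partial sum projections in place of Grothendieck's theorem. Unlike the argument of [3], it does not apply to general biorthogonal systems, and it does not cover every space whose dual satisfies Grothendieck's theorem.

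To describe the lower bound, let $E_N=[e_n]_{n\le N}$, let $\theta_N(a)$ be the analogue of $\theta(a)$ on $Q\cap E_N$, and put

$$M_N=\max_\pm\Big\|\sum_{n\le N}\pm e_n\Big\|=\max_{\|x^*\|\le1}\sum_{n\le N}|x^*(e_n)|.$$

The sequence $(M_N)$ is bounded if and only if $(e_n)$ is equivalent to the unit vector basis of $c_0$. In Section 4 we show that if $X$ is an $\mathcal L_\infty$ space and $0<a<1$, then

$$\theta_N(a)\ge c\exp\big((\log M_N)^c\big)\qquad\text{whenever }M_N\ge1,\tag{1.3}$$

where $c>0$ depends on $a$ and on the basis. We also show there that the disc algebra has no thresholding-bounded basis.

The main tool is an inequality for triangular systems, proved in Section 3. It descends from the estimates for Lebesgue functions of Olevskiĭ [14], Bochkarev [4], Kwapień and Szarek [13], and Szarek [16], and the idea of collecting mass on many scales comes from that work. Such estimates were used by Szarek [17] and Bourgain [6] to rule out Besselian bases in $C(S)$ and in the disc algebra.

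A thresholding-bounded basis need not satisfy any Besselian estimate. We show instead that it satisfies a weighted one, with weights $|x^*(e_n)|$, for every $x^*$. We then find an $x^*$ for which a fixed proportion of the total weight is carried by large weights.

Section 5 proves that a superdemocratic basis of an $\mathcal L_\infty$ space is equivalent to the unit vector basis of $c_0$. This supplies a proof of an assertion in [8, Remark 8.7] whose justification there needs correction. Section 6 contains the examples. Every space with a basis which contains $c_0$ has a conditional basis that is unconditional for constant coefficients. Also, the right-hand side of (1.3) cannot be replaced by a multiple of $M_N^\gamma$ with $\gamma>0$ independent of the basis. We do not determine the exact order of growth between these bounds.

All spaces and operators are real, and the disc algebra $A(\mathbb D)$ and $H^\infty$ are regarded as real spaces. "Basis" always means semi-normalized Schauder basis, and $S_n$ denotes the $n$th partial sum projection. We call $X$ an $\mathcal L_\infty$ space if, for some $\lambda$, each finite-dimensional subspace lies in a subspace $\lambda$-isomorphic to some $\ell_\infty^d$.

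## 2. Preliminaries

Multiplying all the $e_n$ by one scalar leaves $\theta_N$ unchanged. So in Sections 2–5 we assume that $\|e_n\|\le1$ and $\|e_n^*\|\le K$, where $K\ge1$. The first lemma uses the iteration from [8, Section 4].

**Lemma 2.1.** *Let $0<a<1$. For each $N$ there is $q$ with $2\le q\le C_a\log(3\theta_N(a))$, where $C_a$ depends only on $a$, such that*

$$\Big(\sum_{n\le N}|x^*(e_n)|\,|e_n^*(x)|^q\Big)^{1/q}\le2K\|x\|\qquad(x\in E_N,\ x^*\in E_N^*,\ \|x^*\|\le1).\tag{2.4}$$

*Proof.* Write $\theta=\theta_N(a)$. By scaling, $\theta_N(b)\le\theta$ for $a\le b\le1$. Let $x\in Q\cap E_N$, let $A=\{n:|e_n^*(x)|\ge a\}$, and put $u=\sum_{n\in A}(\operatorname{sgn}e_n^*(x))e_n$. Comparing coefficients gives

$$u=a^{-1}\mathcal G_a(x)-\int_a^1b^{-2}\mathcal G_b(x)\,db,$$

so $\|u\|\le2\theta\|x\|/a$. If $u'$ is a coordinate projection of $u$, then $u'=\mathcal G_1(u'+t(u-u'))$ for $0<t<1$, whence $\|u'\|\le\theta\|u\|$. Every vector $\sum_{n\in A}\pm e_n$ is a difference of two such projections. Therefore

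$$\sum_{n\in A}|x^*(e_n)|\le 4\theta^2a^{-1}\|x\|.\tag{2.5}$$

Now let $\|x\|=1/K$. Put $x_0=x$ and $x_{j+1}=(x_j-\mathcal G_a(x_j))/a$. Then $x_j\in Q$ and $\|x_j\|\le(2\theta/a)^j$. The sets $A_j=\{n:|e_n^*(x_j)|\ge a\}$ cover the support of $x$, and $|e_n^*(x)|\le a^j$ on $A_j$. Take the least $q\ge2$ with $2\theta a^{q-1}\le1/2$ and $8\theta^2/a\le2^q$. By (2.5),

$$\sum_{n\le N}|x^*(e_n)|\,|e_n^*(x)|^q\le\frac{4\theta^2}a\sum_{j\ge0}(2\theta a^{q-1})^j\le2^q.\qquad\blacksquare$$

If the basis is thresholding-bounded, the same proof with $\theta=\theta(1/2)$ gives one $q$ that works for all $N$.

From now on $\mathcal A$ is either $\ell_\infty^d$, viewed as an algebra of functions on $\{1,\dots,d\}$, or $H^\infty$, viewed as an algebra of functions on the circle. In the second case, measures denoted by $\mu$ or $\nu$ have a strictly positive density, and pointwise statements hold almost everywhere. Call a probability measure $\nu$ *admissible* if for each measurable set $\Omega$ and each $L\ge1$ there is a *cut-off* $\phi\in\mathcal A$ with

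$$|\phi|\le3,\qquad|\phi|\le3/L\ \text{ on }\Omega,\qquad\|1-\phi\|_{L_2(\nu)}\le2L\,\nu(\Omega)^{1/2}.\tag{2.6}$$

For $\ell_\infty^d$ every probability measure is admissible, with $\phi=1-\chi_\Omega$. For $H^\infty$ we use Kislyakov's method of analytic cut-off functions (see [10]).

**Lemma 2.2.** *Let $\mathcal A=H^\infty$. For every probability measure $\mu$ there is an admissible $\nu$ with $\mu\le4\nu$.*

*Proof.* Write $d\mu=h_0^2\,dt$, where $h_0>0$ and $dt$ is normalized Lebesgue measure. Let $H$ be the conjugation operator, a contraction on $L_2$. Put $h_{j+1}=|Hh_j|$ and $h=\sum_{j\ge0}2^{-j}h_j$. Then $h\ge h_0$, $\|h\|_2\le2$ and $|Hh|\le2h$. Let $d\nu=h^2dt/\|h\|_2^2$.

Given $\Omega$ and $L$, put $g=Lh\chi_\Omega$ and

$$\phi=\frac{h+iHh}{h+g+iH(h+g)}.$$

Numerator and denominator lie in $H^2$, and the denominator is outer because its real part is positive. Since $|\phi|\le3h/(h+g)$, we have $\phi\in H^\infty$ and the first two conditions hold. The third follows from $|1-\phi|\le|g+iHg|/h$. ∎

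We need two known factorization theorems. Let $2\le q<\infty$.

**(P)** (Pisier [15].) *If $T$ is a $(q,1)$-summing operator on $\ell_\infty^d$, there is a probability measure $\mu$ such that*
$$\|Tf\|\le q^{1/q}\pi_{q,1}(T)\|f\|_{L_1(\mu)}^{1/q}\|f\|_\infty^{1-1/q}.$$

If $T$ takes values in $\ell_q$, then $\pi_{q,1}(T)\le\|T\|$, because $\sum\|y_i\|_q^q\le\operatorname{Ave}_\pm\|\sum\pm y_i\|_q^q$. Writing $f=\int_0^\infty(\operatorname{sgn}f)\chi_{\{|f|>t\}}\,dt$ and using Chebyshev's inequality, we get

$$\|Tf\|\le q^{1/q}\|T\|\int_0^\infty\mu(|f|>t)^{1/q}\,dt\le3\|T\|\,\|f\|_{L_{2q}(\mu)}.\tag{2.7}$$

**(B)** (Bourgain [5]; see also [10].) *Every bounded operator $T:A(\mathbb D)\to\ell_q$ is $r$-summing for all $r>q$.*

By Pietsch's theorem there is then a Borel probability measure $\mu_0$ on the circle, possibly singular, with $\|Tf\|\le C_q\|T\|\,\|f\|_{L_{2q}(\mu_0)}$. The real-linear case follows from the complex one by considering $f\mapsto Tf-iT(if)$.

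**Proposition 2.3.** *Let $X$ be an $\mathcal L_\infty$ space or $A(\mathbb D)$. After enlarging $K$, there are constants $D_q\ge1$ $(q\ge2)$ with the following property. For every $N$, the space $E_N$ can be identified with a subspace of an algebra $\mathcal A$, and there is a projection $R$ of $\mathcal A$ onto $E_N$, such that:*

(i) *$\|x\|_\infty\le\|x\|$ for $x\in E_N$.*

(ii) *$\|S_nRf\|\le K\|f\|_\infty$ and $|e_n^*(Rf)|\le K\|f\|_\infty$ for $n\le N$ and $f\in\mathcal A$.*

(iii) *For every operator $T:E_N\to\ell_q$ there is an admissible $\nu$ with $\|TRf\|\le D_q\|T\|\,\|f\|_{L_{2q}(\nu)}$ for $f\in\mathcal A$.*

*If $X$ is an $\mathcal L_\infty$ space, then $\mathcal A=\ell_\infty^d$ and $D_q=3K$.*

*Proof.* In the first case, choose a subspace containing $E_N$ and identify it with $\ell_\infty^d$ so that $\|f\|_\infty\le\|f\|\le\lambda\|f\|_\infty$. Let $R$ be the restriction of $S_N$, and apply (2.7) to $TR$.

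In the second case, take $\mathcal A=H^\infty$ and put $P_\rho f(z)=f(\rho z)$. For $\rho<1$ close to $1$, the operator $U=S_NP_\rho|_{E_N}$ is invertible with $\|U^{-1}\|\le2$. Then $R=U^{-1}S_NP_\rho$ is a projection satisfying (ii). Apply (B) to $TU^{-1}S_N$ to obtain $\mu_0$. By Jensen's inequality,
$$\|P_\rho f\|_{L_{2q}(\mu_0)}\le\|f\|_{L_{2q}(\mu)},$$
where the density of $\mu$ is the Poisson integral of $\mu_0$ at radius $\rho$. Now apply Lemma 2.2. ∎

## 3. Triangular systems

Let $B\ge1$. A finite family of functions $u_j\in\mathcal A$ and real-linear functionals $F_k:\mathcal A\to\mathbb R$ is *$B$-triangular* if $\|u_j\|_\infty\le1$, $\|F_k\|\le B$, and

$$F_k(u_j)\ge1\quad(j\le k),\qquad F_k(u_j)=0\quad(j>k).$$

In this section $\nu$ is admissible and $\|\cdot\|_p$ is the norm of $L_p(\nu)$.

We first show that two of the functionals in a long triangular system are separated by a bounded function of small $L_2$ norm. Testing triangular truncation against the Hilbert matrix is a classical device (cf. [12]).

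**Lemma 3.1.** *There is an absolute constant $C_1\ge1$ with the following property. Suppose that $(u_j)_{j=1}^m$, $(F_k)_{k=0}^m$ is $B$-triangular, $0<\varepsilon\le1/2$, and $m\ge(B/\varepsilon)^{C_1B}$. Then there are $k$ and $y\in\mathcal A$ such that*

$$\|y\|_\infty\le5,\qquad\|y\|_2\le\varepsilon,\qquad(F_k-F_0)(y)\ge1/2.$$

*Proof.* By M. Riesz's theorem, the matrix $((k-j+\frac12)^{-1})$ has norm at most $C_0p$ on $\ell_p(\mathbb Z)$ for $p\ge2$. Put $\eta=1/(12B)$ and $p=\eta\log m/(eC_0)$. If $C_1$ is large enough, then $m\ge16$, $p\ge2$ and $600Be^{-p/2}\le\varepsilon$. Define

$$z_k=\frac1{\log m}\sum_{j=1}^m\frac{u_j}{k-j+\frac12}\qquad(1\le k\le m).$$

Then $\|z_k\|_\infty\le2(2+\log2m)/\log m\le4$. For $k\ge m/2$,

$$(F_k-F_0)(z_k)\ge\frac{\log(2k+1)}{\log m}\ge1.$$

Riesz's inequality, applied at each point, gives $\sum_k|z_k|^p\le m(C_0p/\log m)^p=m(\eta/e)^p$. Hence for some $k\ge m/2$ the set $\Omega=\{|z_k|>\eta\}$ has $\nu(\Omega)\le2e^{-p}$.

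Let $\phi$ be a cut-off for $\Omega$ with $L=4/\eta$, and put $y=(1-\phi)z_k$. Since $\|\phi z_k\|_\infty\le3\eta$, we get $\|y\|_\infty\le5$ and $(F_k-F_0)(y)\ge1-6B\eta=1/2$. Finally, $\|y\|_2\le8L(2e^{-p})^{1/2}\le\varepsilon$. ∎

In the next theorem the increments of $(F_k)$ are controlled only on average. This is essential for the application.

**Theorem 3.2.** *Let $(u_j)_{j=1}^n$, $(F_k)_{k=1}^n$ be $B$-triangular, and let $r\ge2$ and $D\ge1$. Suppose that $d_1,\dots,d_n\ge0$ satisfy $\sum_kd_k\le Dn$ and*

$$|F_k(f)-F_{k-1}(f)|\le d_k\|f\|_r\qquad(f\in\mathcal A,\ 2\le k\le n).$$

*Then $\log n\le(CBr)^{CB}\log(2D)$, where $C$ is an absolute constant.*

*Proof.* Let $s=\lfloor480B\rfloor+1$. Starting from $n_{s+1}=1$, define for $i=s,s-1,\dots,1$

$$\Lambda_i=2^sDn_{i+1},\quad\varepsilon_i=\Lambda_i^{-2r},\quad m_i=\lceil(B/\varepsilon_i)^{C_1B}\rceil,\quad n_i=2(m_i+1)n_{i+1}.$$

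Then $\varepsilon_1\le\dots\le\varepsilon_s$ and $2^sDn_i\le\Lambda_i^{4C_1Br}$. Hence $\log n_1\le(4C_1Br)^s\log(2^sD)$, and it suffices to show that $n<n_1$.

Since $\|f\|_r\le\|f\|_\infty^{1-2/r}\|f\|_2^{2/r}$ and $s^3\le\Lambda_i^{r/2}$, we have

$$\|f\|_\infty\le20,\quad\|f\|_2\le20s^3\varepsilon_i\quad\Longrightarrow\quad\|f\|_r\le20\Lambda_i^{-3}.\tag{3.8}$$

Suppose that $n\ge n_1$. We construct intervals $I_1\supset\dots\supset I_{s+1}$ of $\{1,\dots,n\}$ with

$$|I_i|=n_i,\qquad\sum_{k\in I_i}d_k\le2^iDn_i,\tag{3.9}$$

and functions $y_i\in\mathcal A$ with $\|y_i\|_\infty\le5$ and $\|y_i\|_2\le\varepsilon_i$ for $i\le s$. We let $\phi_i$ be a cut-off, with $L=s$, for

$$\Omega_i=\bigcup_{j<i}\{|y_j|>1/s\}$$

(taking $\phi_1=1$), and we require that

$$|F_k(\phi_iy_i)|\ge1/16\qquad(k\in I_{i+1}).\tag{3.10}$$

There are at least $n/(2n_1)$ disjoint intervals of length $n_1$, so one of them satisfies (3.9). Call it $I_1$.

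Suppose that $I_i$ and $y_1,\dots,y_{i-1}$ have been chosen. Divide $I_i$ into $2(m_i+1)$ consecutive blocks of length $n_{i+1}$. At least $m_i+1$ of these blocks satisfy $\sum d_k\le2^{i+1}Dn_{i+1}$. Select one index from each of $m_i+1$ such blocks, and apply Lemma 3.1 to the resulting subsystem with $\varepsilon=\varepsilon_i$. We obtain $y_i$ and two selected indices $l<l'$ with $(F_{l'}-F_l)(y_i)\ge1/2$.

If $i\ge2$, then $\nu(\Omega_i)\le s^3\varepsilon_{i-1}^2$, so $\|(1-\phi_i)y_i\|_2\le10s^3\varepsilon_{i-1}$. By (3.8) and (3.9),

$$|(F_{l'}-F_l)((1-\phi_i)y_i)|\le\Lambda_{i-1}\cdot20\Lambda_{i-1}^{-3}\le1/4.$$

For $i=1$ the left-hand side is zero. So for some $k_i\in\{l,l'\}$ we have $|F_{k_i}(\phi_iy_i)|\ge1/8$. Let $I_{i+1}$ be the block containing $k_i$. It satisfies (3.9). Since $\|\phi_iy_i\|_2\le3\varepsilon_i$, (3.8) gives

$$|(F_k-F_{k_i})(\phi_iy_i)|\le2\Lambda_i\cdot20\Lambda_i^{-3}\le1/16\qquad(k\in I_{i+1}).$$

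This proves (3.10) and completes the construction.

At a given point, consider the first $i$, if there is one, for which $|y_i|>1/s$. For this $i$ we have $|\phi_iy_i|\le15$, and for every other $i$ we have $|\phi_iy_i|\le15/s$. Thus $\sum_i|\phi_iy_i|\le30$. For $k\in I_{s+1}$ and suitable signs,

$$\frac s{16}\le F_k\Big(\sum_{i=1}^s\pm\phi_iy_i\Big)\le30B.$$

This contradicts the choice of $s$. ∎

## 4. Thresholding-bounded bases

In this section $X$ is an $\mathcal L_\infty$ space or $A(\mathbb D)$, and we use the notation of Proposition 2.3.

**Lemma 4.1.** *Suppose that (2.4) holds. Let $x^*\in E_N^*$ with $\|x^*\|\le1$, let $0<\delta\le1$, and suppose that $|x^*(e_n)|\ge\delta$ for $m\ge1$ indices $n\le N$. Then, with $C$ absolute,*

$$\log m\le\Big(\frac{CKq}\delta\Big)^{CK/\delta}\log\Big(\frac{4KD_q}{\delta^2}\cdot\frac{M_N}m\Big).$$

*Proof.* Let $n_1<\dots<n_m$ be these indices, and put

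$$u_j=(\operatorname{sgn}x^*(e_{n_j}))e_{n_j},\qquad F_j(f)=\delta^{-1}x^*(S_{n_j}Rf).$$

This system is $(K/\delta)$-triangular. Let $w_n=|x^*(e_n)|$, and define $T:E_N\to\ell_q$ by

$$Tx=(w_n^{1/q}e_n^*(x))_{n\le N}.\tag{4.11}$$

Then $\|T\|\le2K$ by (2.4). Let $\nu$ be given by Proposition 2.3(iii).

Put $W_j=\sum_{n_{j-1}<n\le n_j}w_n$, where $n_0=0$. Since $W_j\ge\delta$, Hölder's inequality gives

$$|F_j(f)-F_{j-1}(f)|\le\delta^{-1}W_j^{1-1/q}\|TRf\|\le2KD_q\delta^{-2}W_j\|f\|_{L_{2q}(\nu)}.$$

Also $\delta m\le\sum_jW_j\le M_N$. Apply Theorem 3.2 with $r=2q$ and $D=2KD_qM_N/(\delta^2m)$. ∎

To use this lemma we need $m$ to be proportional to $M_N$. In an $\mathcal L_\infty$ space this can be achieved with $\delta$ independent of $q$.

**Lemma 4.2.** *Let $X$ be an $\mathcal L_\infty$ space, suppose that (2.4) holds, and let $\delta=1/(2K)$. There is $x^*\in E_N^*$ with $\|x^*\|\le1$ such that the number $m$ of indices $n\le N$ with $|x^*(e_n)|\ge\delta$ satisfies*

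$$M_N\le16(8K^2)^qm.$$

*Proof.* Regard $g_n=e_n^*R$ as a signed measure on $\{1,\dots,d\}$, of norm at most $K$, and put $\Omega_n=\{|e_n|\ge\delta\}$. From $1=g_n(e_n)\le|g_n|(\Omega_n)+\delta K$ we get $|g_n|(\Omega_n)\ge1/2$. Let $m=\max\sum_{n\le N}\chi_{\Omega_n}$, and let $x^*$ be evaluation at a point where this maximum is attained.

Form a random set $\sigma$ by including each $n\le N$ independently with probability $1/(4m)$. Put

$$\Omega_n'=\Omega_n\setminus\bigcup_{j\in\sigma,\ j\ne n}\Omega_j.$$

Each point of $\Omega_n$ is removed with probability at most $1/4$. By Markov's inequality, $|g_n|(\Omega_n')\ge1/4$ with probability at least $1/2$. This event is independent of the event $n\in\sigma$.

With independent random signs $\varepsilon_n$, let

$$f=\sum_{n\in\sigma}\varepsilon_n(\operatorname{sgn}g_n)\chi_{\Omega_n'}.$$

The summands are disjointly supported, so $\|f\|_\infty\le1$. If $n\in\sigma$, then reversing $\varepsilon_n$ changes $g_n(f)$ by $2|g_n|(\Omega_n')$. Hence, for each $n\le N$,

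$$\mathbb P\big(|g_n(f)|\ge1/4\big)\ge1/(16m).$$

Choose $y^*$ of norm one with $\sum_{n\le N}|y^*(e_n)|=M_N$. Applying (2.4) to $y^*$ and $Rf$ gives

$$\frac{4^{-q}M_N}{16m}\le\mathbb E\sum_{n\le N}|y^*(e_n)|\,|g_n(f)|^q\le(2K^2)^q.\qquad\blacksquare$$

**Theorem 4.3.** *Let $(e_n)$ be a semi-normalized Schauder basis of an $\mathcal L_\infty$ space, and let $0<a<1$. There is $c>0$, independent of $N$, such that*

$$\theta_N(a)\ge c\exp\big((\log M_N)^c\big)\qquad\text{whenever }M_N\ge1.$$

*In particular, if $(e_n)$ is thresholding-bounded, then it is equivalent to the unit vector basis of $c_0$.*

*Proof.* Below, $C$ denotes constants independent of $N$. Take $q$ from Lemma 2.1, and take $x^*$, $\delta$ and $m$ from Lemma 4.2. Then $\log(M_N/m)\le Cq$. Since $\delta=1/(2K)$ and $D_q=3K$, Lemma 4.1 gives $\log m\le Cq^C$. Therefore

$$\log M_N\le C\big(\log(3\theta_N(a))\big)^C.$$

The rescaling made in Section 2 affects only the constant in this inequality. The assertion follows for large $M_N$. For the remaining values we decrease $c$ and use $\theta_N(a)\ge1$. ∎

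**Theorem 4.4.** *The disc algebra has no semi-normalized thresholding-bounded Schauder basis.*

*Proof.* Suppose that $(e_n)$ is such a basis, and fix $q$ so that (2.4) holds for all $N$. Since $A(\mathbb D)$ has a nonseparable dual, it is not isomorphic to $c_0$, and so $M_N\to\infty$. Put

$$V=\max\Big(1,\ \max_{|\omega|=1}\sum_{n\le N}|e_n(\omega)|^2\Big).$$

Let $x=\sum_{n\le N}\xi_ne_n$, where the $\xi_n$ are independent, take each of the values $\pm1$ with probability $1/(2V)$, and vanish otherwise. If $b_n\in[-1,1]$ and $\sum b_n^2\le V$, then

$$\mathbb E\exp\Big(\sum\xi_nb_n\Big)=\prod\Big(1+\frac{\cosh b_n-1}V\Big)\le e.$$

Applying this to real and imaginary parts, we see that $\mathbb E|x(\omega)|^{2q}$ is bounded by a constant depending only on $q$.

Define $T$ by (4.11), using a norm-one functional for which $\sum w_n=M_N$. Proposition 2.3(iii) gives

$$M_N/V=\mathbb E\|Tx\|^q\le(2KD_q)^q\,\mathbb E\|x\|_{L_{2q}(\nu)}^q\le C_2,$$

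where $C_2\ge1$ is independent of $N$.

Let $\delta=1/(4C_2)$, and suppose that $M_N>C_2$. Then $V>1$, so the real or imaginary part $x^*$ of some point evaluation satisfies

$$\sum_{n\le N}|x^*(e_n)|^2\ge V/2\ge2\delta M_N.$$

The terms with $|x^*(e_n)|<\delta$ contribute at most $\delta M_N$, and every term is at most $1$. So $|x^*(e_n)|\ge\delta$ for $m\ge\delta M_N$ indices. Lemma 4.1 now bounds $m$, and hence $M_N$, independently of $N$. This is a contradiction. ∎

**Corollary 4.5.** *Every basis of $C[0,1]$ or of the disc algebra has $\theta(a)=\infty$ for all $0<a\le1$.*

*Proof.* The function $\theta$ is nonincreasing, and $\theta(1)<\infty$ implies that the basis is thresholding-bounded [1, Lemma 2.1 and Theorem 2.6]. Apply Theorems 4.3 and 4.4. ∎

**Corollary 4.6.** *An infinite-dimensional Banach space has exactly one thresholding-bounded basis up to equivalence if and only if it is isomorphic to $c_0$.*

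*Proof.* Theorem 4.3 gives uniqueness in $c_0$. Conversely, changes of sign preserve thresholding-boundedness, so a unique such basis is unconditional. It is then the unique quasi-greedy basis of the space. By [8, Corollary 8.9], only $c_0$ has a unique quasi-greedy basis. ∎

## 5. Superdemocratic bases

A basis is *democratic* if $\|\sum_{n\in A}e_n\|\le\Delta\|\sum_{n\in A'}e_n\|$ whenever $|A|\le|A'|<\infty$, for some constant $\Delta$. It is *superdemocratic* if it is also unconditional for constant coefficients.

In [8, Remark 8.7] it is asserted that $c_0$ is the only infinite-dimensional $\mathcal L_\infty$ space with a superdemocratic basis. The reason offered, attributed to [16], is that every basis of such a space has a subsequence equivalent to the unit vector basis of $c_0$. In that form the statement is too strong. It fails for the summing basis of $c_0$, and for the spaces of [7], which do not contain $c_0$. The assertion itself is correct, as we now show.

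**Theorem 5.1.** *Let $(e_n)$ be a basis of an $\mathcal L_\infty$ space or of $A(\mathbb D)$ which is unconditional for constant coefficients. There is $C$ such that, for all large $N$:*

(i) *$M_N\le C\sqrt{N\log N}$.*

(ii) *Some $\sigma\subset\{1,\dots,N\}$ with $|\sigma|\ge N^{1/3}/2$ satisfies $\|\sum_{n\in\sigma}e_n\|\le C$.*

*Consequently, a superdemocratic basis of an $\mathcal L_\infty$ space is equivalent to the unit vector basis of $c_0$, and $A(\mathbb D)$ has no superdemocratic basis.*

*Proof.* The coefficient map $E_N\to\ell_2$ has norm at most $K\sqrt N$. So Proposition 2.3 gives an admissible $\nu$ with $\|Rf\|\le CN\|f\|_{L_4(\nu)}$.

Let $x=\sum_{n\le N}\xi_ne_n$ with $|\xi_n|\le1$, and let $t\ge1$. Take a cut-off $\phi$ for $\{|x|>t\}$ with $L=N$. Since $\|x\|_\infty\le N$ and $\|1-\phi\|_{L_4(\nu)}\le2\|1-\phi\|_{L_2(\nu)}^{1/2}$,

$$\|x\|\le\|R(\phi x)\|+\|R((1-\phi)x)\|\le3Kt+CN^3\nu(|x|>t)^{1/4}.$$

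Thus, if the $\xi_n$ are random,

$$\sup_\omega\mathbb P(|x(\omega)|>t)\le4N^{-12}\quad\Longrightarrow\quad\mathbb E\|x\|\le Ct.\tag{5.12}$$

For independent random signs, Hoeffding's inequality allows $t=7\sqrt{N\log N}$. Unconditionality for constant coefficients then gives (i).

Next let $\xi_n\in\{0,1\}$ be independent with mean $N^{-2/3}$, and put $\tau=\frac18\log N$. We have $\sum_{n\le N}|e_n(\omega)|\le2M_N$, and $e^{\tau b}\le1+be^\tau$ for $0\le b\le1$. So (i) gives

$$\mathbb Ee^{\tau|x(\omega)|}\le\exp(2M_NN^{-2/3}N^{1/8})\le4$$

for large $N$. Hence (5.12) applies with $t=96$. Since $\sum\xi_n\ge N^{1/3}/2$ with probability tending to one, (ii) follows.

If the basis is democratic, (ii) implies that all the sums $\sum_{n\in A}e_n$ are uniformly bounded. Hence $(M_N)$ is bounded. ∎

## 6. Existence of bases that are unconditional for constant coefficients

Both of our examples are built from finite-dimensional spaces whose norms are given by recursively defined linear forms, in the spirit of Bourgain and Delbaen [7].

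Suppose that each coordinate of $\mathbb R^d$ is assigned a real number, called its *time*. A *$C$-string* is a sequence of linear forms $0=z_0,z_1,\dots,z_l$ for which there are disjoint real intervals $J_1<\dots<J_l$ with the following property. The increment $z_j-z_{j-1}$ involves only coordinates with times in $J_j$, and the absolute values of its coefficients have sum at most $C$.

**Lemma 6.1.** *Suppose that a norm on $\mathbb R^d$ is the maximum of the absolute values of the forms in a family of $C$-strings, and that the coordinate functionals have norm at most $C'$. Then the unit vectors, listed in any order of nondecreasing time, have basis constant at most $1+CC'$.*

*Proof.* Let $P$ be a partial sum projection. For some $\tau$, it retains all coordinates of time less than $\tau$ and deletes all those of time greater than $\tau$. In a given string at most one $J_j$ contains $\tau$. So $z_j(Px)$ is the sum of some $z_i(x)$ and at most one increment evaluated at $Px$. ∎

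By a *sign vector* we mean a finitely supported vector whose coordinates lie in $\{-1,0,1\}$.

**Proposition 6.2.** *For each $s\ge1$ there are a space $Y_s$ isometric to some $\ell_\infty^d$, a basis of $Y_s$ with basis constant at most $79$, and norm-one elements $v_s\in Y_s$, $v_s^*\in Y_s^*$ with $v_s^*(v_s)=1$, such that:*

(a) *Every sign vector $x$ satisfies*
$$h(x)\le\|x\|\le7h(x)\qquad\text{and}\qquad|v_s^*(x)|\le3\cdot2^{-s}h(x),$$
*where $h(x)$ depends only on the support of $x$ and equals $1$ for a basis vector.*

(b) *Some coordinate projection of $v_s$ has norm at least $2^{s-1}$.*

*Proof.* Consider a tree with levels $0,\dots,s$ and root $o$. A node $t$ on level $i$ has length $l(t)=2^{s-i}$. If $i<s$, it has one child $t\varepsilon$ for each $\varepsilon\in\{-1,1\}^{l(t)}$.

A vector $x\in Y_s$ has coordinates $\alpha_{t,j}$ and $\beta_{t,j}$ for each node $t$ and each $1\le j\le l(t)$. Both have time $j/l(t)$. Define

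$$w_{t,j}=\alpha_{t,j}+2\beta_{t,j},\qquad z_{o,j}=\sum_{i\le j}\alpha_{o,i},\qquad z_{t\varepsilon,j}=\sum_{i\le j}\alpha_{t\varepsilon,i}+2\sum_{i\le2j}\varepsilon_iw_{t,i},$$

and let $\|x\|=\max_{t,j}\max(|w_{t,j}|,|z_{t,j}|)$.

Taking differences in $j$ gives $|\alpha_{t,j}|\le6\|x\|$, and then $|\beta_{t,j}|\le\frac72\|x\|$. There are as many forms as coordinates, so $x\mapsto(w,z)$ is an isometry onto some $\ell_\infty^d$. For each $t$ the forms $z_{t,j}$ make up a $13$-string, and each $w_{t,j}$ is a $13$-string of length one. Lemma 6.1 gives the basis constant.

For a sign vector $x$, put

$$h=h(x)=\max_t\big|\{j:(\alpha_{t,j},\beta_{t,j})\ne(0,0)\}\big|.$$

Each nonzero pair has $1\le|w_{t,j}|\le3$, so $\|x\|\le7h$. Let $t$ attain the maximum. If $t$ is a leaf, then $h\le|w_{t,1}|\le\|x\|$. Otherwise choose $\varepsilon$ with $\varepsilon_iw_{t,i}=|w_{t,i}|$ for all $i$. Then

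$$\|x\|\ge z_{t\varepsilon,\,l(t)/2}\ge-h+2h=h.$$

Let $v_s^*=2^{-s}\sum_jw_{o,j}$. Let $v_s$ be the vector at which all the $w_{o,j}$ equal $1$ and all the other forms $w_{t,j}$, $z_{t,j}$ vanish. Then (a) holds. The root coordinates of $v_s$ are $\alpha_{o,j}=0$ and $\beta_{o,j}=1/2$, so (b) follows from (a). ∎

We join these spaces by the method of [8, Section 6].

**Theorem 6.3.** *Suppose that $X$ has a Schauder basis and contains a subspace isomorphic to $c_0$. Then $X$ has a conditional semi-normalized Schauder basis which is unconditional for constant coefficients. In particular, this holds for $c_0$ and for $C[0,1]$.*

*Proof.* Let $(b_s)$ be a normalized basis of $X$. Let $Z$ be the completion of the finitely supported sequences $x=(x_s)$, $x_s\in Y_s$, under the norm

$$\|x\|_Z=\max\Big(\sup_s\|x_s\|,\ \Big\|\sum_sv_s^*(x_s)b_s\Big\|_X\Big).$$

The spaces $Y_s$ embed isometrically in $Z$ and form a Schauder decomposition of it. Since their basis constants are bounded, their bases, listed consecutively, form a Schauder basis of $Z$.

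For a sign vector $x$, Proposition 6.2(a) gives

$$\max_sh(x_s)\le\|x\|_Z\le7\max_sh(x_s).$$

So this basis is semi-normalized and unconditional for constant coefficients. It is conditional by Proposition 6.2(b).

The map

$$x\mapsto\Big(\big(x_s-v_s^*(x_s)v_s\big)_s,\ \sum_sv_s^*(x_s)b_s\Big)$$

is bounded above and below, and has dense range in $(\sum\oplus\ker v_s^*)_{c_0}\oplus X$. Hyperplanes of $\ell_\infty^d$ are uniformly isomorphic to $\ell_\infty^{d-1}$, so $Z$ is isomorphic to $c_0\oplus X$. By Sobczyk's theorem $X$ contains a complemented copy of $c_0$. Hence $c_0\oplus X$ is isomorphic to $X$. ∎

Our last example limits the possible improvements of Theorem 4.3.

**Example 6.4.** *Given $0<a<1$ and $s\in\mathbb N$, there is a basis of $c_0$ with $M_N\to\infty$ and $\theta_N(a)\le CM_N^{1/s}$ for all $N$.*

Here $C$ denotes constants depending only on $a$ and $s$. Fix $n\ge2$, and build a tree whose root $o$ has length $n^s$. A node $t$ has a child $t'=(t,A,\varepsilon)$, of length $|A|/n$, for each nonempty set $A=\{i_1<i_2<\dots\}\subset\{1,\dots,l(t)\}$ whose cardinality is divisible by $n$ and each $\varepsilon\in\{-1,1\}^{|A|}$. The tree has levels $0,\dots,s$.

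Take coordinates $\alpha_{t,j}$, $1\le j\le l(t)$. Put

$$z_{o,j}=\sum_{i\le j}\alpha_{o,i},\qquad z_{t',j}=\sum_{i\le j}\alpha_{t',i}+\frac2{an}\sum_{k\le jn}\varepsilon_k\alpha_{t,i_k},\qquad\|x\|=\max_{t,j}|z_{t,j}|.$$

We have $|\alpha_{o,j}|\le2\|x\|$ and $|\alpha_{t',j}|\le2\|x\|+(2/a)\max_i|\alpha_{t,i}|$. So all coordinate functionals have norm at most $C$, and the resulting space $W_n$ is isometric to some $\ell_\infty^d$. The unit vectors have norms in $[1,1/a]$. Give $\alpha_{o,j}$ the time $j$, and give $\alpha_{t',j}$ the time of $\alpha_{t,i_{jn}}$. By Lemma 6.1 the basis constant is at most $C$.

Let $x\in Q$, and put $h=\max_t|\{j:|\alpha_{t,j}|\ge a\}|$. Then $\|\mathcal G_a(x)\|\le(1+1/a)h$. If $1\le h<n$, then $\|x\|\ge a/C\ge ah/(Cn)$. If $h\ge n$, choose a node $t$ attaining the maximum and a set $A$ of $n\lfloor h/n\rfloor$ indices at which $|\alpha_{t,j}|\ge a$. Let $\varepsilon$ list the signs of these coordinates. The last form of the corresponding child gives

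$$\|x\|\ge-|A|/n+2|A|/n\ge h/(2n).$$

In either case $\|\mathcal G_a(x)\|\le Cn\|x\|$. On the other hand, the sum of the unit vectors at the root has norm at least $n^s$.

Now list the bases of the spaces $W_n$ consecutively in $(\sum_{n\ge2}\oplus W_n)_{c_0}$, which is isometric to $c_0$. If the $N$th vector belongs to $W_n$, then $\theta_N(a)\le Cn$ and $M_N\ge(n-1)^s$. This proves the assertion.

## References

[1] F. Albiac, J. L. Ansorena and M. Berasategui, *Elton's near unconditionality of bases as a threshold-free form of greediness*, arXiv:2209.03445.

[2] F. Albiac, J. L. Ansorena and M. Berasategui, *Linear versus nonlinear forms of partial unconditionality of bases*, arXiv:2305.12253.

[3] F. Albiac, J. L. Ansorena, M. Berasategui, P. M. Berná and S. Lassalle, *Weaker forms of unconditionality of bases in greedy approximation*, arXiv:2106.00975.

[4] S. V. Bochkarev, *Logarithmic growth of the arithmetic means of the Lebesgue functions of bounded orthonormal systems*, Dokl. Akad. Nauk SSSR 223 (1975), 16–19.

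[5] J. Bourgain, *New Banach space properties of the disc algebra and $H^\infty$*, Acta Math. 152 (1984), 1–48.

[6] J. Bourgain, *On bases in the disc algebra*, Trans. Amer. Math. Soc. 285 (1984), 133–139.

[7] J. Bourgain and F. Delbaen, *A class of special $\mathcal L_\infty$ spaces*, Acta Math. 145 (1980), 155–176.

[8] S. J. Dilworth, N. J. Kalton and D. Kutzarova, *On the existence of almost greedy bases in Banach spaces*, Studia Math. 159 (2003), 67–101.

[9] J. Elton, *Weakly null normalized sequences in Banach spaces*, Ph.D. thesis, Yale Univ., 1978.

[10] S. V. Kislyakov, *Absolutely summing operators on the disc algebra*, Algebra i Analiz 3 (1991), no. 4, 1–77.

[11] S. V. Konyagin and V. N. Temlyakov, *A remark on greedy approximation in Banach spaces*, East J. Approx. 5 (1999), 365–379.

[12] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math. 34 (1970), 43–68.

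[13] S. Kwapień and S. J. Szarek, *An estimation of the Lebesgue functions of biorthogonal systems with an application to the non-existence of some bases in $C$ and $L^1$*, Studia Math. 66 (1979), 185–200.

[14] A. M. Olevskiĭ, *Fourier Series with Respect to General Orthogonal Systems*, Springer, Berlin, 1975.

[15] G. Pisier, *Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations*, Math. Ann. 276 (1986), 105–136.

[16] S. J. Szarek, *Bases and biorthogonal systems in the spaces $C$ and $L^1$*, Ark. Mat. 17 (1979), 255–271.

[17] S. J. Szarek, *Nonexistence of Besselian basis in $C(S)$*, J. Funct. Anal. 37 (1980), 56–67.
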